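\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\def\R{\mathbb R}
\def\mean{\mathop{\bf E}\nolimits}
\def\prob{\mathop{\bf P}\nolimits}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\eps{\varepsilon}

\begin{document}
\title{Cucker-Smale flocking under random failures:\\ arbitrary time steps for sub-linear decay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the discrete-time Cucker-Smale model with weights $(1+r)^{-\alpha}$, in which the link of each pair of agents fails with probability $\lambda\in(0,1)$, independently over pairs and times. Canale, Dalmao, Mordecki and Souza proved almost sure flocking of $k$ agents for time steps $h\le 1/k$, if $\alpha<1$, or if $\alpha=1$ and the initial relative velocities are small. We prove that for $0<\alpha<1$ flocking is almost sure for every time step and all initial data. Without failures this statement is false. For $0\le\alpha\le1$ and $h<2/(k(1-\lambda)+2\lambda)$ we also obtain almost sure flocking at an exponential rate, for all initial data.
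\end{abstract}

\section{Introduction and main result}

A discrete-time model of collective motion has a parameter that its continuous counterpart lacks: the time between two decisions of an agent. Convergence theorems usually take this time so short that no agent overcorrects its velocity. It is natural to ask how much of the predicted behavior depends on this assumption. For a general account of such models see Vicsek and Zafeiris \cite{VZ}.

We study the question for the model of Cucker and Smale \cite{CS} with the random failures considered by Canale, Dalmao, Mordecki and Souza \cite{CDMS}. Our main result is that, when the interactions decay sub-linearly with the distance, the failures make any restriction on the time step unnecessary.

Random failures have also been studied for hierarchical flocks \cite{DM}, in \cite{RLX}, on general digraphs \cite{HM}, and for leader-follower systems \cite{SZSC}. Randomly switching digraphs are treated in \cite{DHJK}, and deterministic failures in continuous time in \cite{BF,CCP}. Several of these works allow more general networks than ours. To our knowledge, however, all the discrete-time results restrict the time step, so that an update of the velocities is an averaging or a contraction.

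Let $k\ge2$ agents have positions $X_i$ and velocities $V_i$ in $\R^d$, evolving according to
\begin{equation}\label{eq:cs}
\begin{cases}
X_i(t+h)=X_i(t)+hV_i(t),\\
V_i(t+h)=V_i(t)+h\sum_{j\ne i}a_{ij}(t)\,(V_j(t)-V_i(t)),
\end{cases}
\end{equation}
where $h>0$ and, for $t=0,1,2,\dots$,
\begin{equation}\label{eq:coef}
a_{ij}(th)=\frac{\zeta^{ij}_t}{(1+|X_i(th)-X_j(th)|)^{\alpha}}.
\end{equation}
Here $|\cdot|$ is the Euclidean norm. The variables $\zeta^{ij}_t=\zeta^{ji}_t$, with $i<j$ and $t\ge0$, are independent, and
$$
\prob(\zeta^{ij}_t=0)=\lambda,\qquad \prob(\zeta^{ij}_t=1)=1-\lambda .
$$
The pair $i,j$ \emph{connects} at step $t$ if $\zeta^{ij}_t=1$. Write $\bar X$ and $\bar V$ for the mean position and velocity. By symmetry $\bar V$ is constant. We say that the system \emph{flocks} if, for every $i$, $V_i(th)\to\bar V(0)$ and $X_i(th)-\bar X(th)$ has a finite limit as $t\to\infty$.

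Theorem 1 of \cite{CDMS} assumes $h\le1/k$, which makes each new velocity a convex combination of the old ones. It gives almost sure flocking when $0\le\alpha<1$, and also when $\alpha=1$ if the initial relative velocity is below a threshold.

\begin{theorem}\label{th:main}
Consider the system \eqref{eq:cs}, \eqref{eq:coef} with $0<\lambda<1$ and arbitrary initial positions and velocities.
\par\noindent{\rm(i)} If $0<\alpha<1$, then for every $h>0$ the system flocks almost surely.
\par\noindent{\rm(ii)} If $0\le\alpha\le1$ and
\begin{equation}\label{eq:h}
h<\frac{2}{k(1-\lambda)+2\lambda},
\end{equation}
then the system flocks almost surely. Moreover, almost surely there are random constants $C,c\in(0,\infty)$ such that $|V_i(th)-\bar V(0)|\le Ce^{-ct}$ for all $i$ and $t$.
\end{theorem}

\begin{remark}
The bound in \eqref{eq:h} is at least $2/k$. Thus {\rm(ii)} contains the theorem of \cite{CDMS}, removes its threshold at $\alpha=1$, and proves the exponential decay suggested by its simulations. The short proof of {\rm(ii)} combines the idea of Ha and Liu \cite{HL} with a mean square computation familiar from linear consensus (see \cite{KM}). The main contribution is {\rm(i)}.
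\end{remark}

\begin{remark}
Statement {\rm(i)} is false for $\lambda=0$, for $\alpha=0$ and for $\alpha>1$, as Section \ref{sec:ex} shows. We obtain no rate in {\rm(i)}, and we leave open the case in which $\alpha=1$ and \eqref{eq:h} fails.
\end{remark}

For large $h$, a connection between nearby agents amplifies their relative velocity, so bounds on the Fiedler number no longer control the dynamics. We use instead the fact that a group which keeps producing kinetic energy must spread out, and that this weakens its links. For large velocities we express this by a virial inequality and an induction on the number of agents. The forces between distant groups are controlled by a vector form of the total variation estimate of Hendrickx and Tsitsiklis \cite{HT}. For bounded velocities we use the diffusion of the positions caused by the failures to build a bounded submartingale. This step uses a corrector, as in the perturbed test function method \cite{Ku}.

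\section{Examples}\label{sec:ex}

Put $\psi(r)=h(1+r)^{-\alpha}$. For $k=2$, the vectors $x=X_1-X_2$ and $v=h(V_1-V_2)$ are transformed in one step by
$$
(x,v)\mapsto\big(x+v,\ (1-2\zeta\psi(|x|))v\big).
$$

\emph{No failures.} Let $\lambda=0$, $\alpha>0$ and $h>1$, and let $r_*>0$ solve $\psi(r_*)=1$. If $|x|=r_*$ and $v=-2x$, the next state is $(-x,-v)$. The orbit is periodic and does not flock. Note also that, for any $\lambda$, a connection at distance less than $r_*$ increases $|v|$, however small $v\neq0$ is.

\emph{No decay.} If $\alpha=0$ and $h\ge1$, then $|v|$ never decreases. In particular \eqref{eq:h} is sharp for $k=2$ and $\alpha=0$.

\emph{Super-linear decay.} Let $\alpha>1$ and let $e$ be a unit vector. Start from $x=re$, $v=e$, with $r$ so large that $\sum_{t\ge0}\psi(r+t/2)\le1/4$. By induction $v\cdot e\ge1/2$ at all times, whatever the failures are.

\section{Proof of Theorem \ref{th:main}}

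Put $p=1-\lambda$ and
$$
x_i[t]=X_i(th)-\bar X(th),\qquad v_i[t]=h\,(V_i(th)-\bar V(0)).
$$
These vectors are \emph{centered}, that is, their $k$ components add up to zero. For $u\in(\R^d)^k$ write $u_{ij}=u_i-u_j$ and $|u|^2=\sum_i|u_i|^2$. For a set $B$ of agents, $u^B$ is the restriction of $u$ to $B$ minus its mean over $B$. With $e_1,\dots,e_k$ the canonical basis of $\R^k$, set
$$
\rho_{ij}=1+|x_{ij}|,\qquad \psi_{ij}=\psi(|x_{ij}|),\qquad Q_{ij}=(e_i-e_j)(e_i-e_j)^{\top},
$$
$$
L=\sum_{i<j}\psi_{ij}Q_{ij},\qquad L_\zeta=\sum_{i<j}\zeta^{ij}\psi_{ij}Q_{ij},\qquad
\cE=\langle v,Lv\rangle=\sum_{i<j}\psi_{ij}|v_{ij}|^2 .
$$
The system becomes
$$
x[t+1]=x[t]+v[t],\qquad v[t+1]=v[t]-L_\zeta[t]v[t],
$$
and flocking means that $x[t]$ converges. On centered vectors $k\min\psi_{ij}\le L\le kh$. Let $\cF_t$ be the finite $\sigma$-field generated by all the $\zeta^{ij}_s$ with $s<t$. By independence, with the right side evaluated at time $t$,
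\begin{equation}\label{eq:energy}
\mean\big(|v[t+1]|^2\mid\cF_t\big)=|v|^2-2p\cE+p^2|Lv|^2+2p\lambda\sum_{i<j}\psi_{ij}^2|v_{ij}|^2 .
\end{equation}
From now on $c$ and $C$ are positive deterministic constants that may change from line to line. They never depend on the state of the system.

\subsection{Proof of (ii)}

Let $\ell_t=2|x[0]|+2\sum_{s<t}|v[s]|$, which bounds all distances at time $t$, and let $c_0=kp\,(2-h(kp+2\lambda))>0$. Since $|Lv|^2\le kh\cE$ and $\cE\ge k\psi(\ell_t)|v|^2$, equation \eqref{eq:energy} gives
\begin{equation}\label{eq:ms}
\mean\big(|v[t+1]|^2\mid\cF_t\big)\le(1-c_0\psi(\ell_t))\,|v[t]|^2 .
\end{equation}
By Jensen's inequality $\mean(|v[t+1]|\mid\cF_t)\le(1-c_0\psi(\ell_t)/2)|v[t]|$. Summing over $t$,
$$
\mean\int_{\ell_0}^{\ell_\infty}\psi(r)\,dr\le2\mean\sum_t\psi(\ell_t)|v[t]|\le 4|v[0]|/c_0 .
$$
As $\psi$ is not integrable, $\ell_\infty<\infty$ almost surely, and so $x[t]$ converges. By \eqref{eq:ms}, $|v[t]|^2\exp(c_0\sum_{s<t}\psi(\ell_s))$ is a nonnegative supermartingale, hence almost surely bounded. Since $\psi(\ell_s)\ge\psi(\ell_\infty)>0$, the decay is exponential. \qed

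\subsection{Reduction of (i) to two propositions}

In the rest of the paper $0<\alpha<1$, and
$$
\beta=1-\alpha,\qquad \gamma=1/\beta>1 .
$$
A \emph{forced system} consists of $m\le k$ of the agents, with centered positions and velocities, evolving by
$$
x[t+1]=x[t]+v[t],\qquad v[t+1]=v[t]-L_\zeta[t]v[t]+f[t].
$$
Here $L_\zeta$ involves only these $m$ agents, and $f[t]$ is centered and $\cF_{t+1}$-measurable. The system has \emph{budget} $A$ if $\sum_t|f[t]|\le A$ surely. Any forced system can be \emph{truncated} at level $A$, by setting $f$ to zero from the first step at which the sum would exceed $A$. The truncated system has budget $A$, and it agrees with the original one at all times $t$ such that $\sum_{s<t}|f[s]|\le A$. A forced system restarted at a stopping time is, conditionally on the past, again a forced system.

\begin{proposition}\label{pr:large}
For every $\eps>0$ there is $K$ with the following property. If $A\ge1$, and a forced system has budget $A$ and $|v[0]|\le A$, then with probability at least $1-\eps$
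\begin{equation}\label{eq:large}
\max_{t\le A^\gamma}|v[t]|\le KA,\qquad \sum_{t\le A^\gamma}|v[t]|\le K\big(A^\gamma+|x[0]|\big).
\end{equation}
\end{proposition}

\begin{proposition}\label{pr:bounded}
For every $K_0$ there is $c>0$ such that the original system flocks with probability at least $c$ from every state with $|v[0]|\le K_0$.
\end{proposition}

These two statements imply (i). Apply Proposition \ref{pr:large} with $f=0$, $\eps=1/2$ and $A=\max(1,|v[0]|,|x[0]|^\beta)$. The sum in \eqref{eq:large} has at least $A^\gamma$ terms. Hence, with probability at least $1/2$, we have $|v[t]|\le2K$ for some $t$. By Proposition \ref{pr:bounded} and the strong Markov property, the probability of flocking is at least $c/2$ from every initial state. Thus $\prob(\text{flocking}\mid\cF_t)\ge c/2$ for all $t$, and L\'evy's zero-one law shows that flocking is almost sure.

\subsection{Proof of Proposition \ref{pr:large}}

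We use induction on the number $m$ of agents. The case $m=1$ is trivial. Let $m\ge2$ and assume the proposition for fewer agents.

We group the agents by the following observation. Given $m$ points and numbers $s>0$, $M\ge1$, there are $\theta\in[s,(M+2)^ms]$ and a partition into blocks of diameter at most $\theta$ whose mutual distances exceed $M\theta$. Indeed, start with singletons and $\theta=s$. Whenever two blocks are within distance $M\theta$, merge them and multiply $\theta$ by $M+2$.

Given a partition, let $\Pi$ be the operator that averages over blocks, and put $u=\Pi v$ and $w=v-u$. A pair is a \emph{cross pair} if its agents are in different blocks. Let
$$
J[t]=\sum_{s<t}\ \sum_{\rm cross}\zeta^{ij}_s\psi_{ij}[s]\,|v_{ij}[s]| .
$$
For each block $B$, the pair $(x^B,v^B)$ is a forced system. Its total forcing before time $t$ is at most $J[t]+\sum_{s<t}|f[s]|$. Moreover
\begin{equation}\label{eq:u}
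u[t+1]=u[t]-\Pi\sum_{\rm cross}\zeta^{ij}_t\psi_{ij}[t]\,Q_{ij}v[t]+\Pi f[t].
\end{equation}

We first treat systems that are already spread out.

\begin{lemma}\label{le:split}
For every $\eps>0$ there is $K$ such that Proposition \ref{pr:large} holds for $m$ agents under the additional assumption $|x[0]|\ge KA^\gamma$.
\end{lemma}

\begin{proof}
Partition the initial positions, with $s=A^\gamma$ and a large $M$ to be chosen. For $K$ large in terms of $M$ there are at least two blocks. Put $A'=\theta^\beta$, so that $A\le A'\le(M+2)^mA$.

Consider the seminorm $W(u)=\sum_{i<j}|u_{ij}|$. It is invariant under permutations, so $W\circ\Pi\le W$. Replacing $u_i$ and $u_j$ by their mean lowers it by at least $|u_{ij}|$, that is, $W(u-\frac12Q_{ij}u)\le W(u)-|u_{ij}|$. By convexity, if $c_{ij}\ge0$ and $2\sum c_{ij}\le1$, then
$$
W\Big(u-\sum c_{ij}Q_{ij}u\Big)\le W(u)-2\sum c_{ij}|u_{ij}| .
$$
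Take $M$ so large that $m^2\psi(M/2)\le1$, and insert $v=u+w$ in \eqref{eq:u}. If all cross distances are at least $M\theta/2$ before time $t$, we obtain
\begin{equation}\label{eq:W}
W(u[t])+J[t]\le C_0\Big(A+\psi(M\theta/2)\sum_{s<t}|w[s]|\Big),
\end{equation}
where $C_0$ depends only on $m$.

Apply the induction hypothesis to each block, truncated at level $(2C_0+1)A'$. This gives a constant $K_1$, independent of $M$, and an event $\Omega_1$ of probability at least $1-\eps/2$, on which
\begin{equation}\label{eq:w}
|w[t]|\le K_1A',\qquad\sum_{s\le t}|w[s]|\le K_1\theta
\end{equation}
for all $t\le A^\gamma$ with $J[t]\le2C_0A'$.

Let $\tau$ be the first time $t$ at which $t>A^\gamma$, or \eqref{eq:w} fails, or $\sum_{s<t}|v_{ij}[s]|>|x_{ij}[0]|/2$ for some cross pair. Before $\tau$, each cross distance stays between $1/2$ and $3/2$ times its initial value. Since $\theta\psi(M\theta/2)\le CM^{-\alpha}A'$, for large $M$ inequality \eqref{eq:W} gives
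\begin{equation}\label{eq:WJ}
W(u[t])+J[t]\le2C_0A'\qquad(t\le\tau).
\end{equation}
Also $\mean J[\tau]=p\mean\sum_{s<\tau}\sum_{\rm cross}\psi_{ij}|v_{ij}|$. By Markov's inequality, on an event $\Omega_2$ of probability at least $1-\eps/2$, every cross pair satisfies
\begin{equation}\label{eq:path}
\sum_{s<\tau}|v_{ij}[s]|\le\frac C\eps A'|x_{ij}[0]|^\alpha\le\frac C\eps M^{-\beta}|x_{ij}[0]|\le\frac12|x_{ij}[0]|,
\end{equation}
again for large $M$.

On $\Omega_1\cap\Omega_2$ we must therefore have $\tau>A^\gamma$. The first bound in \eqref{eq:large} follows from \eqref{eq:w} and \eqref{eq:WJ}. The second follows from \eqref{eq:path}, because the cross pairs form a connected graph, and so $|v|\le C\sum_{\rm cross}|v_{ij}|$.
\end{proof}

Let $K_*\ge2$ be a constant given by Lemma \ref{le:split} for $\eps=1/2$, and put $\delta=K_*^{-\beta}$. Define the \emph{scale} of a state by
$$
\sigma=\max(1,|v|,|x|^\beta).
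$$
The state is \emph{slow} if $|v|\le\delta\sigma$, and \emph{fast} otherwise. A slow state with $\delta\sigma\ge1$ has $|x|=K_*(\delta\sigma)^\gamma$, so Lemma \ref{le:split} applies to it with $A=\delta\sigma$.

For fast states we use the virial
$$
G=\langle x,v\rangle+pU(x),\qquad U(x)=\sum_{i<j}\int_0^{|x_{ij}|}r\psi(r)\,dr .
$$
It satisfies $|G|\le C\sigma^{\gamma+1}$. Since $r\psi(r)$ is increasing, $U$ is convex. Its gradient is $Lx$, so
\begin{equation}\label{eq:virial}
G[t+1]-G[t]\ge|v|^2-\langle v,L_\zeta v\rangle-\langle x,(L_\zeta-pL)v\rangle+\langle x+v,f\rangle,
\end{equation}
with the right side evaluated at time $t$.

\begin{lemma}\label{le:fast}
There are $c_1,\eta_0>0$ and a function $\varphi$, with $\varphi(\eta)\to0$ as $\eta\to0$, such that the following holds. Let $0<\eta\le\eta_0$. Suppose that the initial state is fast, with scale $\sigma\ge1/\eta$, and that the budget is $\eta\sigma$. Then there is a stopping time $1\le\tau\le C\sigma^{\gamma-1}$, whose definition does not involve $\eta$, such that $|v[t]|\le C\sigma$ for $t\le\tau$,
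\begin{equation}\label{eq:loss}
\mean\,(G[0]-G[\tau])^+\le\varphi(\eta)\sigma^{\gamma+1},
\end{equation}
and, with probability at least $c_1$,
\begin{equation}\label{eq:success}
|v[\tau]|\le|v[0]|\quad\text{and}\quad G[\tau]\ge G[0]+c_1\sigma^{\gamma+1}.
\end{equation}
\end{lemma}

\begin{proof}
The constants $K_1$, $M$, $R$, $C_2$ and $1/\eta_0$ below are chosen large, in this order.

Partition the initial \emph{velocities}, with $s=|v[0]|/(m(M+2)^m)$. There are at least two blocks, $M\theta\le2|v[0]|$, and $\theta/\sigma$ is bounded below in terms of $M$. Choose $R$ so that $3m^2\sigma\psi(R)\le\theta/4$, and put $T=\lceil C_2\sigma^{\gamma-1}\rceil$. For small $\eta_0$ we have $\eta\sigma\le\theta$, $\eta\sigma^2\le\theta^2$ and $T\le\theta^\gamma$.

Apply the induction hypothesis to the blocks, truncated at level $3m\theta$. There is $K_1\ge m$, independent of $M$, such that with probability at least $1-\lambda^{m^2}/4$
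\begin{equation}\label{eq:ind}
|w[t]|\le K_1\theta\quad\text{for all $t\le T$ with $J[t]\le2\theta$.}
\end{equation}
Call a cross pair \emph{close} when $|x_{ij}|\le R$. Let $\tau$ be the first $t\ge1$ such that $t=T$, or $J[t]\ge\theta$, or $|w[t]|>K_1\theta$, or a close pair connected at step $t-1$.

For $t<\tau$, equation \eqref{eq:u} gives $|u[t]-u[0]|\le3\theta$, hence $|v[t]-u[0]|\le(K_1+3)\theta$. Cross pairs have $|u_{ij}[0]|\ge(M-2)\theta$. For large $M$, all cross pairs and all $t<\tau$, it follows that
\begin{equation}\label{eq:straight}
|v_{ij}[t]-u_{ij}[0]|\le\tfrac12|u_{ij}[0]|,\quad \theta\le|v_{ij}[t]|\le3\sigma,\quad |v[t]-v[0]|\le\tfrac12|v[0]| .
\end{equation}
This also gives $|v[\tau]|\le C\sigma$ and $J[\tau]\le C\sigma$.

By \eqref{eq:straight}, the projection of $x_{ij}$ on the direction of $u_{ij}[0]$ increases at each step by at least $|u_{ij}[0]|/2$, which exceeds $2R$ for small $\eta_0$. So each cross pair is close at most once before $\tau$. There are at most $m^2$ such occasions, and each is known before the corresponding $\zeta$ is drawn. Hence, with probability at least $\lambda^{m^2}$, no close pair connects before $\tau$. In that case $J[\tau]\le2\theta$, by the choice of $R$.

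Fix one cross pair. For small $\eta_0$, with probability at least $1-\lambda^{m^2}/4$ it connects at least $pT/2$ times before $T$. If this happens and $\tau=T$, then, since $\alpha\gamma=\gamma-1$,
$$
J[\tau]\ge\tfrac12pT\,\psi(CC_2\sigma^\gamma)\,\theta\ge cC_2^\beta\theta\ge\theta .
$$
Together with \eqref{eq:ind}, this shows that the following event $\Omega_1$ has probability at least $\lambda^{m^2}/2$: no close pair connects before $\tau$, $\theta\le J[\tau]\le2\theta$, and $|w[\tau]|\le K_1\theta$.

By \eqref{eq:straight}, $u_{ij}[0]\cdot v_{ij}[t]\ge\frac13(M-2)\theta|v_{ij}[t]|$ for cross pairs and $t<\tau$. Using \eqref{eq:u}, on $\Omega_1$ we get
\begin{align*}
|v[\tau]|^2-|v[0]|^2&\le2\langle u[0],u[\tau]-u[0]\rangle+|u[\tau]-u[0]|^2+|w[\tau]|^2\\
&\le-\tfrac23(M-2)\theta^2+2\eta\sigma^2+25\theta^2+K_1^2\theta^2\le0 .
\end{align*}

Next we bound $\tau$ from below on $\Omega_1$. For each cross pair, the projection considered above has modulus less than $|u_{ij}[0]|/2$ at most twice. These steps contribute at most $\theta/4$ to $J[\tau]$ in total. At the $n$-th remaining step on either side, the distance is at least $n|u_{ij}[0]|/2$. Thus
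$$
\theta\le J[\tau]\le\theta/4+C\sigma^\beta\sum_{n=1}^{\tau}n^{-\alpha}\le\theta/4+C(\sigma\tau)^\beta ,
$$
and $\tau\ge c\sigma^{\gamma-1}$ on $\Omega_1$.

Finally, sum \eqref{eq:virial} over $t<\tau$, without assuming $\Omega_1$. We have $|v[t]|^2\ge|v[0]|^2/4$. For large $M$, the pairs inside blocks contribute at most $mhK_1^2\theta^2\le|v[0]|^2/8$ to $\langle v,L_\zeta v\rangle$. The cross pairs contribute at most $3\sigma J[\tau]\le C\sigma^2$ to the whole sum. The third term of \eqref{eq:virial} is a martingale difference bounded by $C\sigma^2$. The last term contributes at most $C\eta\sigma^{\gamma+1}$ in modulus. Therefore
$$
G[\tau]-G[0]\ge\tfrac18\delta^2\sigma^2\tau-Y,
$$
where $Y\ge0$ and
$$
\mean Y\le C\big(\sigma^2\sqrt T+\eta\sigma^{\gamma+1}\big)\le C\big(\eta^{(\gamma-1)/2}+\eta\big)\sigma^{\gamma+1}.
$$
This proves \eqref{eq:loss}. With the properties of $\Omega_1$ and Markov's inequality for $Y$, it also proves \eqref{eq:success}.
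\end{proof}

We now complete the induction. It suffices to treat $|x[0]|\le A^\gamma$. Indeed, Lemma \ref{le:split} covers $|x[0]|\ge KA^\gamma$, and in the remaining case we replace $A$ by $K^\beta A$.

\medskip\noindent\emph{Rounds.}
Fix a small $\eta\le\min(\eta_0,\delta)$. We define stopping times $0=t_0<t_1<\cdots$, and call $[t_n,t_{n+1})$ the $n$-th round. Let $\sigma_n$ and $G_n$ be the scale and the virial at $t_n$, and let $F_n$ be the sum of $|f[t]|$ over the round.

If $\sigma_n<1/\eta$, put $t_{n+1}=t_n+1$. Otherwise the round ends as soon as its accumulated forcing exceeds $\eta\sigma_n$, or at the following time if that comes first.
\begin{itemize}
\item From a fast state: the time given by Lemma \ref{le:fast} for the system restarted at $t_n$ and truncated at level $\eta\sigma_n$.
\item From a slow state: the first $t$ such that $t-t_n\ge(\eta\sigma_n)^\gamma$, or $|v[t]|>K_*\sigma_n$, or $\sum_{s=t_n}^{t}|v[s]|>2K_*\sigma_n^\gamma$.
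\end{itemize}
We speak of fast and slow rounds in these two cases. In every round
\begin{equation}\label{eq:round}
\begin{gathered}
t_{n+1}-t_n+\sum_{t_n\le t<t_{n+1}}|v[t]|\le C\sigma_n^\gamma,\\
\max_{t_n\le t<t_{n+1}}|v[t]|\le C\sigma_n,\qquad\sigma_{n+1}\le C\sigma_n+F_n .
\end{gathered}
\end{equation}
Call the round \emph{full} if $t_{n+1}-t_n\ge(\eta\sigma_n)^\gamma$ or $F_n>\eta\sigma_n$. A round with $\sigma_n<1/\eta$ is full. By Lemma \ref{le:split}, a slow round is full with conditional probability at least $1/2$.

Put $\Lambda_n={\rm sgn}(G_n)|G_n|^{\gamma/(\gamma+1)}$, so that $|\Lambda_n|\le C\sigma_n^\gamma$. We claim that
\begin{equation}\label{eq:drift}
\mean\big(\Lambda_{n+1}-\Lambda_n+C(\sigma_n+F_n)^\gamma{\bf 1}_{\rm full}\mid\cF_{t_n}\big)\ge c\sigma_n^\gamma .
\end{equation}
By \eqref{eq:round}, $|\Lambda_{n+1}-\Lambda_n|\le C(\sigma_n+F_n)^\gamma$, and $F_n\le\sigma_n$ if the round is not full. This proves \eqref{eq:drift}, with $C$ large, for rounds that are full with probability at least $1/2$.

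For a fast round, consider first the truncated system. The event \eqref{eq:success} raises $\Lambda$ by at least $c\sigma_n^\gamma$. By \eqref{eq:loss}, H\"older continuity and Jensen's inequality, the negative part of the increment has mean at most $2\varphi(\eta)^{\gamma/(\gamma+1)}\sigma_n^\gamma$. We fix $\eta$ so small that the mean increment is at least $c\sigma_n^\gamma$. The true increment differs from this one only if the round is full, and then by at most $C(\sigma_n+F_n)^\gamma$. This proves \eqref{eq:drift}.

For $S\ge A$, let $N(S)$ be the first $n$ with $\sigma_n>S$ or $t_n>A^\gamma$. Then $\sigma_{N(S)}\le CS$ and $t_{N(S)}\le CS^\gamma$. Full rounds satisfy $(\sigma_n+F_n)^\gamma\le C(t_{n+1}-t_n+F_n^\gamma)$, and $\sum_nF_n^\gamma\le A^\gamma$. Summing \eqref{eq:drift} from any stopping index $n_0\le N(S)$ gives
\begin{equation}\label{eq:sum}
\mean\Big(\sum_{n_0\le n<N(S)}\sigma_n^\gamma\ \Big|\ \cF_{t_{n_0}}\Big)\le CS^\gamma .
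\end{equation}

Let $\mathcal R(S)$ be the event that $\sigma_n>S$ for some $n$ with $t_n\le A^\gamma$. Outside $\mathcal R(S)$, the rounds $n<N(S)$ cover all times $t\le A^\gamma$. By \eqref{eq:round}, \eqref{eq:sum} and Markov's inequality, it remains to show that $\prob(\mathcal R(S))\to0$ uniformly as $S/A\to\infty$. For this we prove that
\begin{equation}\label{eq:tail}
\prob(\mathcal R(CS))\le(1-c)\prob(\mathcal R(S))\qquad\text{when $S/A$ is large.}
\end{equation}

\medskip\noindent\emph{Favorable states.}
Call $n$ \emph{favorable} if $\sigma_n>S$ and either the state at $t_n$ is slow or $G_n\ge-c_1\sigma_n^{\gamma+1}/2$. We claim that after a favorable $n$, with conditional probability at least $c$, all later rounds that start by time $A^\gamma$ have scale at most $C\sigma_n$.

A slow round with scale greater than $A/\eta$ cannot be ended by the forcing. If it is full, it ends after time $A^\gamma$. This proves the claim for slow states.

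In the fast case, suppose that \eqref{eq:success} occurs in consecutive fast rounds. After the first one $G\ge c_1\sigma_n^{\gamma+1}/2$. So the following scales are at least $c\sigma_n>A/\eta$, and the truncations have no effect. Each further occurrence multiplies $G$ by at least $1+c$. Meanwhile $|v|\le\sigma_n$ at the ends of these rounds. A fast state with $|v|\le\sigma_n$ has scale at most $\sigma_n/\delta$, hence $G\le C\sigma_n^{\gamma+1}$. Thus a bounded number of occurrences, each of conditional probability at least $c_1$, leads to a slow state with scale in $[c\sigma_n,C\sigma_n]$. The claim follows.

\medskip\noindent\emph{Reaching a favorable state.}
Let $D$ be a large constant, $n_0=N(S)$ and $n_1=N(DS)$. We work conditionally on $\cF_{t_{n_0}}$, on the event $\mathcal R(S)$. Let $Y^*$ be the sum of $(G_n-G_{n+1})^+$ over the fast rounds with $n_0\le n<n_1$ and $\sigma_n>S$. Lemma \ref{le:fast} applies to these rounds with $A/S$ in place of $\eta$. By \eqref{eq:loss} and \eqref{eq:sum}, the mean of $Y^*$ is at most $C\varphi(A/S)(DS)^{\gamma+1}$. For large $S/A$, therefore, $Y^*\le c_1(DS)^{\gamma+1}/4$ with probability at least $1/2$.

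Suppose that this bound holds, that $\mathcal R(DS)$ occurs, and that no $n\in[n_0,n_1)$ is favorable. Let $n'$ be the last index in $[n_0,n_1]$ with $n'=n_0$ or $\sigma_{n'-1}\le S$. Then $\sigma_{n'}\le CS$, and all rounds in $[n',n_1)$ are counted in $Y^*$. For large $D$,
$$
G_{n_1}\ge-CS^{\gamma+1}-Y^*\ge-c_1(DS)^{\gamma+1}/2,
$$
so $n_1$ is favorable.

Hence, with probability at least $1/2$, either $\mathcal R(DS)$ fails or there is a favorable index in $[n_0,n_1]$. All scales up to $n_1$ are at most $CDS$. Applying the claim at the first favorable index proves \eqref{eq:tail}, and with it Proposition \ref{pr:large}. \qed

\subsection{Proof of Proposition \ref{pr:bounded}}

We return to the original system. Inverting $L$ on centered vectors, define
$$
z=(pL)^{-1}v,\qquad y=x+z .
$$
If the weights were constant, $y$ would be a martingale. We write $L_B$ for the analogue of $L$ for a set $B$ of agents.

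\begin{lemma}\label{le:z}
{\rm(a)} If $L\chi=\sum_{a<b}(e_a-e_b)\otimes n_{ab}$ with $n_{ab}\in\R^d$, then
$$
|\chi_{ij}|\le\sum_{a<b}\frac{|n_{ab}|}{\max(\psi_{ab},\psi_{ij})}.
$$
{\rm(b)} For $0\le\kappa\le1$ we have $|z_{ij}|\le C\rho_{ij}^{\alpha+\kappa}\max_{a<b}|v_{ab}|\rho_{ab}^{-\kappa}$.
\end{lemma}

\begin{proof}
(a) By linearity it suffices to consider the scalar equation $L\chi=e_a-e_b$. By the maximum principle, $\chi$ is largest at $a$ and smallest at $b$. Thus $1=\sum_l\psi_{al}\chi_{al}\ge\psi_{ab}\chi_{ab}\ge\psi_{ab}|\chi_{ij}|$. Since $L^{-1}$ is symmetric, the two pairs can be exchanged.

(b) Let $B$ be a set of agents and $o\in B$. Restricting $pLz=v$ to $B$ and centering gives
\begin{equation}\label{eq:local}
\Big(L_B+\sum_{l\notin B}\psi_{ol}\Big)z^B=\frac{v^B}p-r^B,\qquad r_a=\sum_{l\notin B}(\psi_{al}-\psi_{ol})z_{al}.
\end{equation}
Let $\mathcal N$ be the maximum in (b). We argue by downward induction on the at most $k^2$ values of $\rho=\rho_{ij}$. Let $B$ be the component of $i$ in the graph whose edges are the pairs with $\rho_{ab}\le\rho$. Inside $B$ we have $\rho_{ab}\le k\rho$. So $L_B\ge c\rho^{-\alpha}$ on centered vectors, and $|v^B|\le C\mathcal N\rho^\kappa$.

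For $a\in B$ and $l\notin B$, both $\rho_{al}$ and $\rho_{ol}$ exceed $\rho$, and they differ by at most $k\rho$. Thus $|\psi_{al}-\psi_{ol}|\le C\rho\,\rho_{al}^{-\alpha-1}$. By the induction hypothesis, $|r_a|\le C\mathcal N\rho\sum_{l\notin B}\rho_{al}^{\kappa-1}\le C\mathcal N\rho^\kappa$. (For the largest value of $\rho$ the sum is empty.) Now \eqref{eq:local} gives the bound for $z_{ij}$.
\end{proof}

Put $\mu=\max_{a<b}|v_{ab}|\rho_{ab}^{-\beta}$. As $|v_{ab}|\le C\min(|v|,\rho_{ab}^{\alpha/2}\sqrt{\cE})$, we have $\mu\to0$ when $\cE\to0$, uniformly over states with bounded $|v|$. Lemma \ref{le:z}(b), with $\kappa=\beta$ and with $\kappa=\alpha/2$, gives
\begin{equation}\label{eq:z}
|z_{ij}|\le C\mu\rho_{ij},\qquad|z_{ij}|\le C\rho_{ij}^{3\alpha/2}\sqrt{\cE}.
\end{equation}
Let primes denote values after one step. From $pL'z'=v-L_\zeta v$ and $pLz=v$ we get
\begin{equation}\label{eq:y}
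y'-y=\xi+\omega,\qquad pL\xi=-(L_\zeta-pL)v,\qquad L\omega=-(L'-L)z',
\end{equation}
where $\xi$ and $\omega$ are centered and $\xi$ has conditional mean zero.

Suppose that $\mu$ and $\cE$ are small. Then $\rho'_{ab}/\rho_{ab}\in[1/2,2]$ and $|v'-v|\le C\sqrt{\cE}$. Hence $\cE'\le C\cE$, and $\mu'$ is also small. The terms on the right sides in \eqref{eq:y} satisfy
\begin{equation}\label{eq:sources}
\psi_{ab}|v_{ab}|\le\sqrt{\psi_{ab}\cE},\qquad
|\psi'_{ab}-\psi_{ab}|\,|z'_{ab}|\le C\rho_{ab}^{-\alpha-1}|v_{ab}|\,|z'_{ab}|\le C\rho_{ab}^{-\beta}\cE .
\end{equation}
By Lemma \ref{le:z}(a),
\begin{equation}\label{eq:incr}
|\xi_{ij}|\le C\rho_{ij}^{\alpha/2}\sqrt{\cE},\qquad|\omega_{ij}|\le C\rho_{ij}^\alpha\cE .
\end{equation}

We add a bounded repulsive potential to the kinetic energy. With a constant $\Gamma>0$ to be chosen, let
$$
H=|v|^2+\Gamma\Phi(y),\qquad\Phi(y)=\sum_{i<j}g(y_{ij}),\qquad g(q)=(1+|q|^2)^{-\alpha/2}.
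$$
The derivatives of $g$ of order $n\le3$ are $O((1+|q|)^{-\alpha-n})$. For small $\mu$ and $\cE$, both $y_{ij}$ and $y'_{ij}$ lie within $\rho_{ij}/2$ of $x_{ij}$. So Taylor's formula and \eqref{eq:incr} give
\begin{equation}\label{eq:taylor}
\begin{split}
g(y'_{ij})-g(y_{ij})={}&\nabla g(y_{ij})\cdot\xi_{ij}+\nabla g(y_{ij})\cdot\omega_{ij}\\
&+\tfrac12\nabla^2g(y_{ij})(\xi_{ij},\xi_{ij})+O(\cE^{3/2}).
\end{split}
\end{equation}
The first term on the right is $O(\sqrt{\cE}/\rho_{ij})$, and the next two are $O(\cE/\rho_{ij})$.

\begin{lemma}\label{le:sub}
The constant $\Gamma$ can be chosen so that for every $\bar K$ there are $\eps_1,s_0>0$ with
$$
\mean\exp\big(-s(H[2]-H[0])\big)\ge1+\cE[0]
$$
whenever $s\ge s_0$, $|v[0]|\le\bar K$ and $\cE[0]\le\eps_1$.
\end{lemma}

\begin{proof}
Write $\cE=\cE[0]$ and $\Delta=H[2]-H[0]$. We may assume $\cE>0$. The increments of $|v|^2$ are $O(\cE)$. By \eqref{eq:taylor}, for small $\cE$ we have $|\Delta|\le C\sqrt{\cE}$ and $|\mean\Delta|\le C\cE$. It suffices to find $\nu$ such that
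\begin{equation}\label{eq:goal}
\mean\Delta\le\nu\mean\Delta^2-\cE/\nu\qquad\text{if $|v[0]|\le\bar K$ and $\cE\le1/\nu$.}
\end{equation}
Indeed, $e^{-q}\ge1-q+q^2/4$ for $|q|\le1$. This gives the lemma for $s=s_0=4\nu$ and small $\eps_1$, and Jensen's inequality extends it to $s\ge s_0$.

Suppose that \eqref{eq:goal} fails for every $\nu$. Then there is a sequence of initial states with $|v[0]|\le\bar K$ along which
\begin{equation}\label{eq:contra}
\cE\to0,\qquad\mean\Delta^2/\cE\to0,\qquad\liminf\mean\Delta/\cE\ge0 .
\end{equation}
We pass to subsequences freely. There are finitely many values of $(\zeta_0,\zeta_1)$, and we take limits for each of them.

\emph{The limiting system.} We may assume that each $x_{ij}[0]$ either converges, to $\hat x_{ij}$ say, or tends to infinity. This divides the agents into blocks. Inside a block, $x_{ij}[t]$ and $y_{ij}[t]$ tend to $\hat x_{ij}$ for $t\le2$. Let $\hat\psi_{ij}$ and $\hat L_B$ be the limiting weights and Laplacians.

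By \eqref{eq:sources}, the forces between blocks are $o(\sqrt{\cE})$. So, for $t\le2$, $v^B[t]/\sqrt{\cE}$ tends to a solution $\hat v[t]$ of the velocity equation on $B$ with the constant weights $\hat\psi_{ij}$. Its components remain in the space
$$
S_B={\rm span}\{\hat v_{ij}[0]:i,j\in B\}\subset\R^d .
$$
In \eqref{eq:local} we have $|r_a|\le C_B\sum_{l\notin B}\rho_{al}^{\alpha/2-1}\sqrt{\cE}=o(\sqrt{\cE})$ by \eqref{eq:z}, where $C_B$ depends on the limiting diameter of $B$. Hence $z^B[t]/\sqrt{\cE}\to(p\hat L_B)^{-1}\hat v[t]$, whose components also lie in $S_B$.

Suppose that the vectors $n_{ab}$ in Lemma \ref{le:z}(a) converge, with limit zero for cross pairs. Then that lemma gives $\psi_{il}\chi_{il}\to0$ for cross pairs. So $\chi^B$ tends to the solution of the limiting equation on $B$ alone. By \eqref{eq:sources}, this applies to $\xi[t]/\sqrt{\cE}$ and to $\omega[t]/\cE$ for $t=0,1$. We conclude that
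\begin{equation}\label{eq:xi}
\frac{\xi^B[t]}{\sqrt{\cE}}\to\hat\xi[t]=-(p\hat L_B)^{-1}\sum_{a<b\text{ in }B}(\zeta^{ab}_t-p)\hat\psi_{ab}Q_{ab}\hat v[t],
\end{equation}
and that $\omega^B[t]/\cE$ tends to a vector with components in $S_B$.

\emph{Consequences of the vanishing variance.} Let $\nabla\Phi_B$ be the gradient of $\sum_{i<j\text{ in }B}g(x_{ij})$ at the limiting configuration. On each block put $q=\hat L_B^{-1}\nabla\Phi_B$. By \eqref{eq:taylor} and \eqref{eq:xi},
$$
\frac\Delta{\sqrt{\cE}}\to-\frac\Gamma p\sum_{t=0}^1\sum_B\sum_{i<j\text{ in }B}(\zeta^{ij}_t-p)\,\hat\psi_{ij}\,q_{ij}\cdot\hat v_{ij}[t].
$$
The terms of this sum are orthogonal random variables. By \eqref{eq:contra}, $q_{ij}\cdot\hat v_{ij}[t]=0$ for $t=0,1$ and for every value of $\zeta_0$.

Let $i,j,l$ be distinct agents of $B$. If only the pair $i,l$ connects at step $0$, then $\hat v_{ij}[1]=\hat v_{ij}[0]-\hat\psi_{il}\hat v_{il}[0]$. Hence $q_{ij}$ is orthogonal to $\hat v_{il}[0]$ for all $l\in B$, and these vectors span $S_B$. So the components of $\nabla\Phi_B=\hat L_Bq$ are orthogonal to $S_B$. For $e\in S_B$, with $\hat x_i$ the limiting centered positions in $B$, we get
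$$
0=\sum_{i\in B}\big((\nabla\Phi_B)_i\cdot e\big)(\hat x_i\cdot e)
=-\alpha\sum_{i<j\text{ in }B}\frac{(\hat x_{ij}\cdot e)^2}{(1+|\hat x_{ij}|^2)^{1+\alpha/2}} .
$$
Thus every $\hat x_{ij}$ in $B$ is orthogonal to $S_B$.

\emph{The drift.} Divide \eqref{eq:taylor} by $\cE$. The first term has mean zero. For cross pairs the other terms tend to zero. Inside a block, the orthogonality just proved shows that the second term tends to zero and the third tends to
$$
-\frac\alpha2(1+|\hat x_{ij}|^2)^{-1-\alpha/2}|\hat\xi_{ij}[t]|^2 .
$$
Keeping only the term of the pair $i,j$ in the variance of \eqref{eq:xi}, and using $\hat L_B\le kh$, we obtain
$$
\mean|\hat\xi_{ij}[t]|^2\ge\frac\lambda p\Big(\frac{2\hat\psi_{ij}}{kh}\Big)^2\mean|\hat v_{ij}[t]|^2 .
$$
On the other hand, $|Lv|^2\le C\sum\psi_{ij}^2|v_{ij}|^2$ and $\psi(r)\to0$ as $r\to\infty$. By \eqref{eq:energy}, there is a constant $R$ such that the conditional mean increment of $|v|^2$ at step $t$ is at most
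$$
-p\cE[t]+C\sum_{|x_{ij}[t]|\le R}|v_{ij}[t]|^2 .
$$
Altogether,
$$
\limsup\frac{\mean\Delta}{\cE}\le-p+(C-c\Gamma)\sum_{t=0}^1\ \sum_{|\hat x_{ij}|\le R}\mean|\hat v_{ij}[t]|^2 .
$$
Here $R$, $c$ and $C$ depend only on $k,h,\alpha,\lambda$. With $\Gamma=C/c$ this contradicts \eqref{eq:contra}.
\end{proof}

Fix this value of $\Gamma$. A \emph{pause} is a run of consecutive steps in which no pair connects.

\begin{lemma}\label{le:pause}
For every $\bar K$ there is $\eps_0>0$ such that for every $\eps\in(0,\eps_0]$ there is $N$ with the following property. From any state with $|v|\le\bar K$, some pause of length between $1$ and $N$ ends with $\cE\le\eps$. If initially $\eps\le\cE\le\eps_0$, the pause can be chosen so that it also lowers $H$ by at least $1/N$.
\end{lemma}

\begin{proof}
For small $\mu$, the first bound in \eqref{eq:z} and Lemma \ref{le:z}(b) with $\kappa=1$ give
\begin{equation}\label{eq:Phi}
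|\Phi(y)-\Phi(x)|\le C\sum_{i<j}\rho_{ij}^{-\alpha-1}|z_{ij}|\le C_3\max_{a<b}\frac{|v_{ab}|}{\rho_{ab}} .
\end{equation}
Choose $\eps_0$ so that \eqref{eq:Phi} holds and $C_3\mu\le1/2$ whenever $|v|\le\bar K$ and $\cE\le\eps_0$.

Suppose that one of the two assertions fails for every $N$. Take a sequence of counterexamples along which $v$ converges and each $x_{ij}$ converges or tends to infinity. Let $\mathcal M$ be the set of pairs for which $x_{ij}$ has a finite limit $\hat x_{ij}$ and $v_{ij}$ has a nonzero limit.

Consider a pause of fixed length $T$. In the limit, pairs outside $\mathcal M$ contribute nothing to $\cE$, to the maximum in \eqref{eq:Phi}, or to $\Phi(x[T])-\Phi(x[0])$. For pairs in $\mathcal M$, the limiting distance after the pause tends to infinity with $T$. Hence $\lim\cE[T]<\eps$ for large $T$, which proves the first assertion.

If $\eps\le\cE[0]\le\eps_0$, then $\mathcal M$ is not empty. We have $|v_{ab}|/\rho_{ab}\le\mu\rho_{ab}^{-\alpha}\le\mu g(x_{ab})$. Applying \eqref{eq:Phi} at both ends of the pause,
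$$
\limsup\big(\Phi(y[T])-\Phi(y[0])\big)\le-\frac12\sum_{\mathcal M}g(\hat x_{ij})+o(1)\qquad(T\to\infty).
$$
The right side is negative for large $T$, and a pause does not change $v$. This contradicts the choice of the sequence.
\end{proof}

We can now prove Proposition \ref{pr:bounded}. Put $\bar K^2=K_0^2+\Gamma k^2+1$. Choose $\eps\le\min(\eps_0,\eps_1)$ so small that two steps from a state with $|v|\le\bar K$ and $\cE\le\eps$ always end with $\cE\le\eps_0$. Take $N$ from Lemma \ref{le:pause}, and $s\ge s_0$ such that
$$
\lambda^{k^2N}e^{s/N}\ge1+\eps_0 .
$$
A pause of length at most $N$ has probability at least $\lambda^{k^2N}$. By the first part of Lemma \ref{le:pause}, we may therefore assume $\cE[0]\le\eps$.

We observe the process in stages. Let $\cE_n$ be the value of $\cE$ at the start of stage $n$. If $|v|>\bar K$ at that time, we stop. Otherwise, if $\cE_n\le\eps$, the stage consists of two steps. If $\eps<\cE_n\le\eps_0$, it has the length of the pause given by Lemma \ref{le:pause}, and we stop if this pause does not occur.

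Let $Z_n$ be the value of $e^{-sH}$ at the start of stage $n$. After a stop of the first kind we keep $Z_n$ constant, and after a stop of the second kind we set it to zero. Then $0\le Z_n\le1$. As long as we have not stopped, Lemmas \ref{le:sub} and \ref{le:pause} give
\begin{equation}\label{eq:Z}
\mean(Z_{n+1}\mid\text{the past at the start of stage }n)\ge(1+\cE_n)Z_n .
\end{equation}
So $Z_n$ is a bounded submartingale, and its limit satisfies $\mean Z_\infty\ge Z_0\ge e^{-s(\bar K^2-1)}$. Let $\Omega_0$ be the event that we never stop. Outside $\Omega_0$ we have $Z_\infty\le e^{-s\bar K^2}$. Therefore
$$
\prob(\Omega_0)\ge e^{-s\bar K^2}(e^s-1),
$$
a positive bound that does not depend on the initial state.

It remains to show that the system flocks almost surely on $\Omega_0$. By \eqref{eq:Z}, $\mean({\bf 1}_{\Omega_0}\sum_n\cE_nZ_n)\le1$. On $\Omega_0$ the sequence $Z_n$ is bounded away from zero, so $\sum_n\cE_n<\infty$ almost surely there. In particular only finitely many stages are pauses. Hence $\sum_t\cE[t]<\infty$, the velocities are bounded, and $\mu[t]\to0$.

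For large $t$, by \eqref{eq:z}, the quantities $1+|x|$ and $1+|y|$ are comparable. By \eqref{eq:incr},
\begin{equation}\label{eq:last}
|\xi|\le C(1+|y|)\sqrt{\cE},\qquad|\omega|\le C(1+|y|)\cE ,
\end{equation}
and consequently
$$
\log(1+|y'|^2)-\log(1+|y|^2)=\frac{2\langle y,\xi\rangle}{1+|y|^2}+O(\cE).
$$
The first term on the right is a martingale difference with conditional variance $O(\cE)$. A square integrable martingale converges almost surely on the event that its conditional variances have a finite sum. So $y[t]$ and $x[t]$ are bounded.

By the same theorem and \eqref{eq:last}, $\sum_t\xi[t]$ converges, while $\sum_t\omega[t]$ converges absolutely. Thus $y[t]$ converges. Since $x[t]$ is bounded and $\cE[t]\to0$, \eqref{eq:z} gives $z[t]\to0$. Hence $x[t]=y[t]-z[t]$ converges. This proves Proposition \ref{pr:bounded} and Theorem \ref{th:main}. \qed

\end{document}
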